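# The Price of Not Re-Estimating: Tight Worst-Case Bounds for Revenue Management with Unknown Demand

Claude

*Autonomous unpublished manuscript*

We study a quantity-based network revenue management (RM) problem with $k$ periods and i.i.d. requests from an unknown distribution. The seller may re-optimize in every period, using any rule based on time and remaining capacity, but may re-estimate demand only $N$ times. For every fixed $N$, we determine the order of the smallest worst-case revenue loss against hindsight in two standard settings.

With random fares, a dual objective that grows quadratically, and an initial forecast of accuracy $\epsilon\ge k^{-1/2}$, the order is $\log k+(\epsilon^2k)^{1/(3N+3)}$. For $N=0$ it is attained, without knowing $\epsilon$, by a bid price that responds to the *cube* of the deviation from the sales plan. Re-solving the deterministic problem can instead lose order $\epsilon^2k$.

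With fixed fares, no forecast, and a known positive lower bound on the demand rates, the order is the square root of the $N$-fold iterated logarithm of $k$. Hence $\log^*k-O(1)$ re-estimations are necessary and sufficient for bounded loss.

Under these assumptions, the upper bounds hold on every network. The lower bounds are proved on a single leg, and they allow the re-estimation times to be chosen adaptively.

*Subject classifications:* revenue management; inventory/production: stochastic, heuristics; statistics: minimax bounds.

## 1. Introduction

An RM system can react to unexpected demand in two ways. It can *re-optimize*, adjusting its decisions to the capacity that remains, or it can *re-estimate*, revising its demand model. The two are partial substitutes, because a wrong forecast eventually shows up as too much or too little inventory. This paper asks how far the substitution can be pushed.

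The question comes from Jasin (2015), who examined it for one heuristic, the Probabilistic Allocation Control (PAC), with fixed fares and a nondegenerate linear program (LP). Let $k$ be the size of the problem and $\epsilon$ the size of the estimation error. Jasin showed that frequent re-optimization reduces the effect of the error from $O(\epsilon k)$ to $O(\epsilon^2k)$. He deduced a revenue loss of $O(\sqrt k)$ with one estimate, and he obtained $O(\log^2k)$ with $O(\log k)$ estimates. These are upper bounds for a particular control. They leave open whether a better use of inventory information would make re-estimation unnecessary.

Later work has mainly reduced the loss or the computation. With fixed fares, Chen et al. (2024) obtain $O(1)$ loss under nondegeneracy by re-estimating in every period. Li et al. (2024) obtain $O(1)$ without nondegeneracy from $O(\log\log k)$ LP solves, each with a new estimate. With a fixed number of solves, their bound is a power of $k$. Li and Zhang (2026) obtain $O(1)$ without solving any LP, but update the forecast in every period.

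With random fares, frequent re-estimation gives logarithmic or nearly logarithmic loss (Li and Ye 2022; see also Bray 2025). Sun et al. (2025) obtain $O(\log(k/h)+\sqrt h)$ by re-solving every $h$ periods. Gao et al. (2025) obtain $O(k^{1/3})$ under quadratic growth of the dual, by running a separate learning algorithm and then restarting from its output. We are not aware of a lower bound that charges for re-estimation while leaving re-optimization free.

We prove such bounds and give controls that match them. Without an initial forecast, and for fixed $N$, the optimal worst-case orders are as follows. Here $\log^{(N)}$ is the $N$-fold iterated logarithm.

| Setting | $N=0$ | $N=1$ | General $N$ |
|---|---|---|---|
| Random fares, quadratic dual growth | $k^{1/3}$ | $k^{1/6}$ | $k^{1/(3N+3)}$ |
| Fixed fares, rates above a known positive bound | $\sqrt k$ | $\sqrt{\log k}$ | $\sqrt{\log^{(N)}k}$ |

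Thus re-optimization cannot replace re-estimation, but it can do much more than earlier bounds suggest. One estimate yields $O(\sqrt{\log k})$ where Jasin (2015) has $O(\sqrt k)$. The rate of Gao et al. (2025) is attainable with no learning phase, and one re-estimation improves it to $k^{1/6}$.

The difficulty in the lower bounds is that inventory is itself a record of past demand. A control could steer inventory on purpose so as to encode what it has learned, and the usual two-point testing argument does not exclude this. We show that storing information in inventory costs revenue, and we compute the order of that cost.

Section 2 gives the model. Section 3 treats re-optimization alone, §4 adds re-estimations, and §5 concludes. The proofs are in the appendix.

## 2. Model

### 2.1. The Setting

There are $m$ resources, $n$ products, and $k$ periods. The initial capacity is $k\rho$, where $\rho\in(0,1]^m$, and product $j$ consumes $A^j\in[0,1]^m$. Time $t$ is the end of period $t$, and $C(t)$ is the capacity remaining then.

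At most one request arrives per period. We write it as $(a_t,v_t)$, where $a_t$ is the consumption vector of the requested product and $v_t\in[0,1]$ is the fare. An empty period is $(0,0)$. Requests are i.i.d. and are observed whether or not they are accepted. Their distribution is described by
$$\Lambda_j(v)=\mathbf P(\text{a period brings a request for } j \text{ with fare above } v),\qquad v\ge0 .$$
The error of a forecast $\hat\Lambda$ is $\|\hat\Lambda-\Lambda\|=\max_j\sup_v|\hat\Lambda_j(v)-\Lambda_j(v)|$, which is at most 1.

*Fixed fares* are the special case in which product $j$ has a known fare $f_j\in(0,1]$ and an unknown rate $\lambda_j$. The forecast error is then $\|\hat\lambda-\lambda\|_\infty$. Unmarked vector norms are Euclidean, and logarithms are natural.

### 2.2. The Hindsight and Deterministic Formulations

The hindsight value is
$$V_H=\max\Big\{\sum_t v_tx_t:\ \sum_t a_tx_t\le k\rho,\ 0\le x_t\le1\Big\}.$$
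A control $\pi$ with revenue $R_\pi$ has $\mathrm{Loss}(\pi)=\mathbf E[V_H-R_\pi]$. The dual objective of the deterministic LP, per period, is
$$g(\mu)=\rho'\mu+\mathbf E(v_1-a_1'\mu)^+=\rho'\mu+\sum_j\int_{\mu'A^j}^\infty\Lambda_j(v)\,dv .$$
Let $g^*=\min_{\mu\ge0}g(\mu)$ and $V_{DLP}=kg^*$. Since $\rho'\mu\le g(\mu)$ and $g(0)\le1$, we have $g^*\le1$, and all minimizers lie in
$$\mathcal P=[0,\bar\mu]^m,\qquad \bar\mu=2/\min_i\rho_i .$$
Our results for random fares use one assumption.

**Assumption G (Quadratic Growth).** There are $\mu^*\in\mathcal P$ and $\kappa>0$ such that $g(\mu)-g^*\ge\kappa\|\mu-\mu^*\|^2$ for all $\mu\in\mathcal P$.

This is the type of condition used by Gao et al. (2025). It holds, for example, if $A$ is a 0–1 matrix and each resource is also sold on its own, at a fare whose density is bounded away from zero on $[0,1]$. It also holds in the nondegenerate model of Jasin (2015), where $g$ is polyhedral with a unique minimizer.

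**Lemma 1.** *We always have $\mathbf E V_H\le V_{DLP}$. The empirical forecast from $t$ periods satisfies $\mathbf E\|\hat\Lambda-\Lambda\|^2\le n/t$. Under Assumption G:*

*(i) if $\hat\mu$ minimizes the dual objective of a forecast $\hat\Lambda$, then $\|\hat\mu-\mu^*\|\le n\sqrt m\,\|\hat\Lambda-\Lambda\|/\kappa$;*

*(ii) $V_{DLP}-\mathbf EV_H\le mn^3/(4\kappa)$.*

By (ii), under Assumption G our loss differs by at most a constant from the loss against $V_{DLP}$ used by Jasin (2015).

### 2.3. Controls and Asymptotic Setting

Let $\Im_t$ be the information in the first $t$ requests together with an independent random seed. A *table* is a measurable map from (period, remaining capacity, current request) to {accept, reject} that accepts only when capacity suffices.

**Definition 1 (Control with $N$ Re-Estimations).** A control in $\Pi_N$ consists of stopping times $0=\tau_0\le\tau_1\le\dots\le\tau_N\le\tau_{N+1}=k$ and, for each $i\le N$, a table determined by $\Im_{\tau_i}$ and used during $(\tau_i,\tau_{i+1}]$.

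The definition places no limit on computation. A table can represent PAC re-optimized in every period, a dynamic program solved for a forecast, or a rule trained offline on time and inventory. A re-estimation may use all past data, and its timing may depend on every request seen so far. An algorithm that revises a stored price vector in every period generally counts as re-estimating in every period.

We let $k$ grow with $A$ and $\rho$ fixed. The symbols $M$, $c$, and $k_0$ denote positive constants that may change from line to line. They never depend on $k$, $N$, $\epsilon$, or the control.

The lower bounds for random fares hold for each family of the following kind.

**Definition 2 (Single-Leg Family).** There is one resource, and every request needs one unit. Fares have a known density $\varphi$ on $[0,1]$ with $0<\varphi_{\min}\le\varphi\le\varphi_{\max}$. The only unknown is the arrival probability $\lambda\in[\underline\lambda,\bar\lambda]$, where $\rho<\underline\lambda<\bar\lambda<1$.

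Such a family satisfies Assumption G with a common $\kappa$ (see §A.3). Two members with rates $\lambda$ and $\hat\lambda$ are at distance $|\lambda-\hat\lambda|$. The constants in the lower bounds depend only on the family.

## 3. The Power of Re-Optimizations Alone

In this section the seller receives a forecast at time 0 and never revises it. The usual response is to re-solve the deterministic problem in every period. On a single leg, this means accepting after time $t$ the highest fares that make up a fraction $\min\{1,C(t)/[(k-t)\hat\lambda]\}$ of requests. With random fares, this control does incur a loss of order $\epsilon^2k$.

**Proposition 1.** *In a single-leg family with $k\rho$ an integer, let $\lambda,\hat\lambda\in[\underline\lambda,\bar\lambda]$ and $\epsilon=|\lambda-\hat\lambda|$. The re-solving control has loss at least $c\epsilon^2k-M$.*

The next control uses the same information differently. We define it on a general interval for use in §4, and we write $[\,\cdot\,]_0^{\bar\mu}$ for truncation to $[0,\bar\mu]$.

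**Cubic Bid Price Control (CBP) on $(b,b+L]$ with anchor $\hat\mu\in\mathcal P$**

1. Allot capacity $L\rho$ to the interval.
2. For $t=1,\dots,L$, in period $b+t$, do:
   - Set $s_t=\min\{t,\,L+1-t\}$.
   - Compute the deviation from plan, $z_{t-1}=C(b)-C(b+t-1)-(t-1)\rho$.
   - Set the bid price of resource $i$ to
   $$\mu_{t,i}=\Big[\hat\mu_i+\frac{z_{t-1,i}^{\,3}}{s_t^{\,2}}\Big]_0^{\bar\mu}.$$
   - Accept the request $(a,v)$ if $v>a'\mu_t$ and the unused allotment covers $a$.

CBP is a single table and has no tuning parameter.

**Theorem 1.** *(a) On any network satisfying Assumption G, run CBP on $(0,k]$, anchored at a dual solution of a forecast with error $\epsilon$. This control is in $\Pi_0$, and for $k\ge2$,*
$$\mathrm{Loss}\le M\big[\log k+(\epsilon^2k)^{1/3}\big],$$
*where $M$ depends only on $m$, $n$, $\rho$, and $\kappa$.*

*(b) In any single-leg family, let $k\ge k_0$ and $k^{-1/2}\le\epsilon\le\bar\lambda-\underline\lambda$. For every control in $\Pi_0$, there is $\lambda\in[\underline\lambda,\underline\lambda+\epsilon]$ at which*
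$$\mathrm{Loss}\ge c\big[\log k+(\epsilon^2k)^{1/3}\big].$$

The best use of re-optimization therefore replaces $\epsilon^2k$ by its cube root. CBP achieves this at all error levels simultaneously, although the controls in (b) may know $\epsilon$. With anchor $0$ it needs no demand information and loses $O(k^{1/3})$. The $\log k$ term is familiar from the case of known demand (Lueker 1998, Bray 2025).

Part (a) follows from Lemma 1 and the next bound.

**Proposition 2.** *Under Assumption G, for every $L\ge1$ and every fixed anchor $\hat\mu\in\mathcal P$, the expected revenue of CBP over $L$ periods is at least*
$$Lg^*-M\big[\log(L+1)+(\|\hat\mu-\mu^*\|^2L)^{1/3}\big].$$

The proof views CBP as dual averaging (Nesterov 2009) with a $4/3$-power regularizer whose weight first rises and then falls. It handles stockouts with the stopping-time argument of Balseiro et al. (2023). A weight that depends on the distance to the nearer end of the horizon also appears in the primal method of Li and Zhang (2026).

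**Remark 1 (Intuition for the Cube Root).** Suppose the bid price is $\hat\mu+z/K$. Demand noise moves the price, at a total cost of about $k/K$. Correcting an error $\epsilon$ requires a deviation $z\approx\epsilon K$, which must be built up and later removed, at a cost of about $\epsilon^2K^2/k$. The best choice, $K=(k/\epsilon)^{2/3}$, gives $(\epsilon^2k)^{1/3}$. The cubic rule makes this choice automatically: when its price correction equals $\epsilon$, the deviation is $\epsilon\,(s_t/\epsilon)^{2/3}$.

**Remark 2 (Additional Memory).** Suppose the table may also read a register with $S$ possible values, updated arbitrarily after each request. The lower bound in (b) then holds in the form $c(\epsilon^2k/S^2)^{1/3}-M$ (see §A.4). For fixed $\epsilon$, polylogarithmic loss thus requires at least $(\frac12-o(1))\log_2k$ bits of memory beyond time and inventory.

## 4. The Impact of a Limited Number of Re-Estimations

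### 4.1. Random Fares

Suppose the initial forecast is known to have error at most $\epsilon\in[k^{-1/2},1]$. A seller with no forecast takes any demand model and $\epsilon=1$. Define
$$Q=(\epsilon^2k)^{1/(N+1)},\qquad t_0=0,\qquad t_i=\lceil\epsilon^{-2}Q^i\rceil\quad(1\le i\le N+1),\tag{1}$$
so that $t_{N+1}=k$.

**CBP with re-estimation**

1. During $(0,t_1]$, run CBP anchored at a dual solution of the initial forecast.
2. For $i=1,\dots,N$, do:
   - At time $t_i$, compute a dual solution of the empirical forecast from $(0,t_i]$.
   - During $(t_i,t_{i+1}]$, run CBP with this anchor.

**Theorem 2.** *(a) On any network satisfying Assumption G, for $k\ge2$ and $N\ge0$, this control is in $\Pi_N$ and*
$$\mathrm{Loss}\le M(N+1)\big[\log k+(\epsilon^2k)^{1/(3N+3)}\big],$$
*where $M$ depends only on $m$, $n$, $\rho$, and $\kappa$.*

*(b) In any single-leg family, let $k\ge k_0$, $N\ge0$, and $k^{-1/2}\le\epsilon\le\bar\lambda-\underline\lambda$. For every control in $\Pi_N$, the loss averaged over $\lambda$ uniform on $[\underline\lambda,\underline\lambda+\epsilon]$ is at least*
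$$c\Big[\log k+\frac{(\epsilon^2k)^{1/(3N+3)}}{(N+1)^2}\Big].$$

For fixed $N$ the bounds match up to a constant. In particular, triggering re-estimations from the data cannot improve the order achieved by the deterministic schedule (1).

When $N$ grows, the bounds differ by a factor of order at most $(N+1)^3$. They still determine the number of re-estimations needed for polylogarithmic loss at fixed $\epsilon$. Part (b) requires $N=\Omega(\log k/\log\log k)$, and part (a) gives loss $O(\log^2k)$ with $N=\lceil\log k/\log\log k\rceil$.

### 4.2. Fixed Fares

We now drop Assumption G and allow the LP to be degenerate. The seller has no forecast but knows a number $\lambda_{\min}>0$ with $\lambda_j\ge\lambda_{\min}$ for all $j$. Let $D(s,t)$ be the vector of demands during $(s,t]$, and let
$$V(C,d)=\max\{f'x:\ Ax\le C,\ 0\le x\le d\}.$$

We use the sensitivity theorem of Mangasarian and Shiau (1987, Theorem 2.4). It gives a constant $K\ge1$, depending only on $A$, with the following property. For nonnegative $(C,d)$ and $(\tilde C,\tilde d)$, each optimal solution of $V(C,d)$ is within $K\|(C,d)-(\tilde C,\tilde d)\|_\infty$, in the maximum norm, of some optimal solution of $V(\tilde C,\tilde d)$.

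Set $\gamma=\lambda_{\min}/(16K)$ and
$$\ell_0=k,\qquad\ell_{i+1}=\max\{1,\log\ell_i\},\qquad\log^*k=\min\{i:\ell_i=1\}.$$
Replace $N$ by $\min\{N,\log^*k\}$, which leaves $\ell_N$ unchanged. The re-estimation times are now $t_i=\min\{k,\lceil\gamma^{-2}\ell_{N+1-i}\rceil\}$ for $1\le i\le N$, with $t_{N+1}=k$.

**Threshold control with re-estimation**

1. During $(0,t_1]$, run the procedure of §3 with the linear bid price $\mu_{t,i}=[z_{t-1,i}/\sqrt{t_1}\,]_0^{\bar\mu}$.
2. For $i=1,\dots,N$, set $\hat\lambda=D(0,t_i)/t_i$ at time $t_i$. For $t_i\le t<t_{i+1}$, do:
   - Compute an optimal solution $\hat x$ of $V(C(t),(k-t)\hat\lambda)$.
   - In period $t+1$, accept a request for $j$ if $\hat x_j\ge(k-t)\hat\lambda_j/2$ and capacity suffices.

**Theorem 3.** *(a) On any network with fixed fares and rates at least $\lambda_{\min}$, this control is in $\Pi_N$, and for all $k\ge1$ and $N\ge0$,*
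$$\mathrm{Loss}\le M\sqrt{\ell_N},$$
*where $M$ depends only on $A$, $\rho$, and $\lambda_{\min}$.*

*(b) Consider one leg with $\rho=1/2$ and two unit-size products with fares $f_1>f_2>0$. For all even $k\ge k_0$ and all $N\ge0$, every control in $\Pi_N$ has*
$$\mathrm{Loss}\ge c\sqrt{\ell_N}$$
*at $\lambda=(\frac12,\frac14)$ or at $\lambda=(\frac14,\frac14)$. The constant $c$ depends only on the fares.*

Each re-estimation applies one more logarithm, and the worst-case loss can be kept bounded exactly when $N\ge\log^*k-O(1)$.

The components of the upper bound are known. Step 1 is a form of dual descent (Balseiro et al. 2023). The threshold rule and its analysis come from Arlotto and Gurvich (2019) and Vera and Banerjee (2021). The tolerance of such rules to a small constant forecast error is also used by Banerjee and Freund (2024) and Li and Zhang (2026). Our contributions are the schedule and the proof that no control improves its order.

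**Remark 3 (Degeneracy).** In the nondegenerate setting of Jasin (2015), with $\lambda_{\min}$ known, Theorem 3(a) and Lemma 1 give $V_{DLP}-\mathbf ER_\pi=O(\sqrt{\log k})$ from a single estimate. The two instances in (b) are degenerate. Since loss is continuous in $\lambda$ for given $k$, the lower bound also holds for the supremum over nearby nondegenerate instances. We do not claim it at a fixed nondegenerate instance as $k\to\infty$.

## 5. Closing Remarks

We have measured the worst-case value of re-estimation when re-optimization is free. Under our assumptions, each re-estimation adds one logarithm with fixed fares, whereas with random fares $N$ re-estimations divide the exponent $1/3$ by $N+1$.

Three questions remain. First, our lower bounds concern a single leg. On some networks the inventories of slack resources record demand at no cost, so an instance-by-instance theory would depend on the network. Second, Theorem 2 leaves a gap that is polynomial in $N$. Third, we assume that demand is stationary and that rejected requests are observed. Relaxing either assumption may change the value of a re-estimation.

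## Appendix. Proofs

### A.1. Proof of Lemma 1

Let $\hat g$ be the dual objective of $\hat\Lambda$. For the empirical forecast from all $k$ periods, LP duality gives $V_H=k\min_{\mathcal P}\hat g$. Evaluating $\hat g$ at a minimizer of $g$ shows that $\mathbf EV_H\le kg^*$.

For the empirical forecast from $t$ periods, the Dvoretzky–Kiefer–Wolfowitz inequality (Massart 1990) gives $\mathbf P(\sup_v|\hat\Lambda_j(v)-\Lambda_j(v)|>y)\le2e^{-2ty^2}$. Integrating and summing over $j$ gives $\mathbf E\|\hat\Lambda-\Lambda\|^2\le n/t$.

By the integral formula for $g$, the function $\hat g-g$ is Lipschitz with constant $\Delta=n\sqrt m\,\|\hat\Lambda-\Lambda\|$. Under Assumption G it follows that, on $\mathcal P$,
$$\hat g(\mu)-\hat g(\mu^*)\ge\kappa\|\mu-\mu^*\|^2-\Delta\|\mu-\mu^*\|\ge-\Delta^2/(4\kappa).$$
The left side is nonpositive at $\hat\mu$, which gives (i). For (ii), use the empirical forecast from $k$ periods, minimize over $\mu$, and take expectations. ∎

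### A.2. Proofs of Proposition 2 and Theorems 1(a) and 2(a)

Take $b=0$. Let $x_t$ indicate acceptance and put $w_t=a_tx_t-\rho\in[-1,1]^m$, so that $z_t=\sum_{u\le t}w_u$. Let $\sigma$ be the first time $t\ge0$ at which less than one unit of some allotment remains, or $L$ if there is no such time.

*Step 1: Revenue and stockouts.* This step holds for any nonanticipating bid prices in $\mathcal P$. For $t\le\sigma$ the allotment does not constrain the decision, so
$$v_tx_t=\rho'\mu_t+(v_t-a_t'\mu_t)^++\mu_t'w_t .$$
Both $\mu_t$ and $\{t\le\sigma\}$ are determined by $\Im_{t-1}$. Therefore
$$\mathbf ER\ge\mathbf E\sum_{t\le\sigma}\big[g(\mu_t)+\mu_t'w_t\big].\tag{2}$$
If $\sigma<L$, some resource $i$ has $z_{\sigma,i}>\rho_i(L-\sigma)-1$. Put $\mu^\circ=\bar\mu e_i$ in that case and $\mu^\circ=0$ otherwise. In both cases
$$z_\sigma'\mu^\circ\ge2(L-\sigma)-\bar\mu.\tag{3}$$

*Step 2: A potential.* Define
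$$H(\mu)=\tfrac34\sum_i|\mu_i-\hat\mu_i|^{4/3},\qquad\Psi_s(z)=\max_{\mu\in\mathcal P}\{z'\mu-s^{2/3}H(\mu)\}.$$
For $s>0$ the maximizer is unique and equals $\nabla\Psi_s(z)$. Its coordinates are $[\hat\mu_i+z_i^3/s^2]_0^{\bar\mu}$, so $\mu_t=\nabla\Psi_{s_t}(z_{t-1})$.

Write coordinate $i$ of the maximizer as $\mu_i=\hat\mu_i+\zeta^3/s^2$, where $\zeta$ is $z_i$ truncated to a fixed interval. If $z_i$ moves by at most 1, then so does $\zeta$. Hence $\mu_i$ moves by at most
$$\frac{3(|\zeta|+1)^2}{s^2}\le6\Big(\frac{|\mu_i-\hat\mu_i|}{s}\Big)^{2/3}+\frac6{s^2}.$$
It follows that $\Psi_{s_t}(z_t)\le\Psi_{s_t}(z_{t-1})+\mu_t'w_t+E_t$, where
$$E_t=6\sum_i\Big[\Big(\frac{|\mu_{t,i}-\hat\mu_i|}{s_t}\Big)^{2/3}+\frac1{s_t^2}\Big].$$

Put $s_0=0$ and $d_t=s_t^{2/3}-s_{t-1}^{2/3}$. Then $|d_t|\le s_t^{-1/3}$. The price $\mu_t$ attains $\Psi_{s_t}(z_{t-1})$ and is feasible for $\Psi_{s_{t-1}}(z_{t-1})$, so
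$$\Psi_{s_t}(z_{t-1})\le\Psi_{s_{t-1}}(z_{t-1})-d_tH(\mu_t).$$
Sum the two inequalities for $\Psi$ over $t\le\sigma$. Since $\Psi_0(0)=0$ and $\sum_{t\le\sigma}d_tH(\mu^*)=s_\sigma^{2/3}H(\mu^*)\ge0$, we get
$$\sum_{t\le\sigma}\mu_t'w_t\ge\Psi_{s_\sigma}(z_\sigma)-\sum_{t\le\sigma}\Big[s_t^{-1/3}|H(\mu_t)-H(\mu^*)|+E_t\Big].\tag{4}$$

*Step 3: Absorbing the errors.* Fix $t$ and $i$, and write $s=s_t$, $y=|\mu_{t,i}-\mu_i^*|$, and $\delta=|\hat\mu_i-\mu_i^*|$. Coordinate $i$ contributes at most $(\delta+y)^{1/3}y$ to $|H(\mu_t)-H(\mu^*)|$. Its contribution to the bracket in (4) is therefore at most
$$(\delta/s)^{1/3}y+s^{-1/3}y^{4/3}+6(y/s)^{2/3}+6(\delta/s)^{2/3}+6/s^2 .$$
By Young's inequality, the first term is at most $\kappa y^2/3+M(\delta/s)^{2/3}$. The second and third are each at most $\kappa y^2/3+M/s$. The whole bracket is thus at most
$$\kappa\|\mu_t-\mu^*\|^2+M\big[(\|\hat\mu-\mu^*\|/s_t)^{2/3}+1/s_t\big].$$
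By Assumption G, the first term here is at most $g(\mu_t)-g^*$. Also $\sum_ts_t^{-2/3}\le6L^{1/3}$ and $\sum_ts_t^{-1}\le2(1+\log L)$. Combining (2) and (4) gives
$$\mathbf ER\ge\mathbf E\big[\sigma g^*+\Psi_{s_\sigma}(z_\sigma)\big]-M\big[\log(L+1)+(\|\hat\mu-\mu^*\|^2L)^{1/3}\big].$$

*Step 4: The terminal value.* Use (3), $s_\sigma\le L-\sigma+1$, $g^*\le1$, and the boundedness of $H$ on $\mathcal P$. These give
$$\Psi_{s_\sigma}(z_\sigma)-(L-\sigma)g^*\ge(L-\sigma)-\bar\mu-M(L-\sigma+1)^{2/3}.$$
The right side is bounded below by a constant. This proves Proposition 2, and Theorem 1(a) follows from Lemma 1.

For Theorem 2(a), apply Proposition 2 to each nonempty interval $(t_i,t_{i+1}]$, conditionally on $\Im_{t_i}$. The allotments add up to $k\rho$, so the control is feasible. By (1), $t_1\le2\epsilon^{-2}Q$, and $t_{i+1}\le2Qt_i$ for $i\ge1$. Lemma 1 then gives
$$(t_{i+1}-t_i)\,\mathbf E\|\hat\mu-\mu^*\|^2\le MQ$$
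on every interval. By Jensen's inequality, each interval falls short of $(t_{i+1}-t_i)g^*$ by at most $M[\log k+Q^{1/3}]$ in expectation. Summing over the intervals completes the proof. ∎

### A.3. Single-Leg Preliminaries and Proof of Proposition 1

Let $\bar F$ be the tail function of the fare. The dual solution is $\mu^*=\bar F^{-1}(\rho/\lambda)$, and
$$(1-\rho/\underline\lambda)/\varphi_{\max}\le\mu^*\le1-\rho/\varphi_{\max}.$$
On $[0,1]$ we have $g''=\lambda\varphi\ge\underline\lambda\varphi_{\min}$ almost everywhere, and $g$ is increasing on $[1,\bar\mu]$. Hence Assumption G holds uniformly over the family.

Fix any control. Let $q_t$ be the probability of a sale in period $t+1$, given $\lambda$ and $\Im_t$. Put
$$r_t=\mathbf E(q_t-\rho)^2,\qquad J=\sum_{t=0}^{k-1}r_t .$$
Expectations may be taken at a fixed $\lambda$ or under a prior on $\lambda$. We need three facts.

*Loss.* A period with sale probability $q$ earns at most $\lambda\int_0^{q/\lambda}\bar F^{-1}(y)\,dy$ in expectation. As a function of $q$, this has value $g^*$ and slope $\mu^*$ at $q=\rho$, and it is strongly concave with modulus $1/\varphi_{\max}$. It is therefore at most
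$$g^*+\mu^*(q-\rho)-(q-\rho)^2/(2\varphi_{\max}).$$
At each $\lambda$ we have $\sum_t\mathbf E(q_t-\rho)=-\mathbf EC(k)$. With Lemma 1(ii), this gives
$$\mathrm{Loss}\ge c\,[J+\mathbf EC(k)]-M.\tag{5}$$

*Range.* Let $Y$ be the number of sales in a fixed interval of $h\le L$ periods. Split $Y-\rho h$ into a martingale and $\sum(q_t-\rho)$, and apply the Cauchy–Schwarz inequality to the latter. This gives
$$\mathbf E(Y-\rho h)^2\le2L(1+J).\tag{6}$$

*Noise.* Let $P_{s,w}$ be the law of the number of sales in $(s-w,s]$, given $\lambda$ and $\Im_{s-w}$. Then
$$\mathbf E\,\mathrm{KL}\big(P_{s,w}\,\|\,\mathrm{Bin}(w,\rho)\big)\le\frac1{\rho(1-\rho)}\sum_{t=s-w}^{s-1}r_t.\tag{7}$$
To see this, apply the chain rule to the sequence of sale indicators, using $\mathrm{KL}(\mathrm{Ber}(q)\|\mathrm{Ber}(\rho))\le(q-\rho)^2/[\rho(1-\rho)]$. The sale probability given the earlier indicators is a conditional expectation of $q_t$, so Jensen's inequality bounds the expected terms by $r_t/[\rho(1-\rho)]$. Passing from the sequence to its sum cannot increase the divergence.

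We also use the standard fact that every atom of $\mathrm{Bin}(w,\rho)$ is at most $M/\sqrt w$.

**Proof of Proposition 1.** Under re-solving, $q_t=\psi(C(t)/(k-t))$, where $\psi(y)=\lambda\min\{1,y/\hat\lambda\}$. The function $\psi$ is $(1/\rho)$-Lipschitz, and $|\psi(\rho)-\rho|\ge\rho\epsilon$. For $t\le k/2$, inequality (6) gives $\mathbf E[C(t)/(k-t)-\rho]^2\le8(1+J)/k$. Hence
$$\rho^2\epsilon^2\le2r_t+M(1+J)/k .$$
Summing over $0\le t\le k/2$ gives $1+J\ge c\epsilon^2k$. Now apply (5). ∎

### A.4. Proofs of Theorems 1(b) and 2(b)

Let $\lambda$ be uniform on $[\underline\lambda,\underline\lambda+\epsilon]$. The argument rests on three constraints faced by a table with small loss. It must accept a fraction close to $\rho/\lambda$ of requests, so the inventory level must nearly identify $\lambda$. By (7), each value of $\lambda$ spreads the inventory over many levels. By (6), only a limited range of levels is available.

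**Lemma 2.** *Let $0\le b<b+L\le k$ and $\nu=\max\{\epsilon^{-2},b\}$. Suppose that, with probability at least $p>0$, no re-estimation falls strictly between $b$ and $b+L$. Then*
$$1+J\ge c\,p^2(L/\nu)^{1/3}.$$

*Proof. Step 1: What is known at time $b$.* We first show that every $\Im_b$-measurable $u\in[0,1]$ satisfies
$$\mathbf P(|\lambda u-\rho|\le\delta)\le M\delta\sqrt\nu\qquad\text{for all }\delta>0.\tag{8}$$
For given $u$, the set of $\lambda\in[0,1]$ with $|\lambda u-\rho|\le\delta$ has length at most $4\delta/\rho$. This is trivial if $\delta\ge\rho/2$. Otherwise the set is empty unless $u\ge\rho/2$, and its length is at most $2\delta/u$.

Let $\beta_\lambda(i)$ be the probability of $i$ arrivals in $b$ periods. Given the number of arrivals, the law of the data in $\Im_b$ does not depend on $\lambda$. The probability in (8) is therefore at most
$$\frac{4\delta}{\rho\epsilon}\sum_i\max_\lambda\beta_\lambda(i),$$
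where the maximum is over the support of the prior. Since $\sum_i|\partial_\lambda\beta_\lambda(i)|\le\sqrt{b/[\lambda(1-\lambda)]}$, the sum of maxima is at most $1+M\epsilon\sqrt b$. This proves (8).

*Step 2: Choosing a time.* Put
$$\bar J=1+J,\qquad c_1=\rho(1-\rho)/32,\qquad w=\lfloor c_1p^2L/\bar J\rfloor .$$
If $w=0$, then $\bar J>c_1p^2L$, and the lemma holds because $L,\nu\ge1$. Otherwise $c_1p^2L/(2\bar J)\le w\le L/2$.

Average $r_s+w^{-1}\sum_{t=s-w}^{s-1}r_t$ over $s\in\{b+w,\dots,b+L-1\}$. The average is at most $2J/(L-w)\le4\bar J/L$. Hence some $s$ in this range satisfies
$$r_s\le4\bar J/L\qquad\text{and}\qquad\sum_{t=s-w}^{s-1}r_t\le4w\bar J/L.\tag{9}$$

*Step 3: The inventory must identify $\lambda$.* Consider the table in force in period $b+1$. Let $u(y)$ be the probability, over the fare, that this table accepts a request in period $s+1$ at capacity $C(b)-y$. Set $u(y)=0$ if that capacity is outside the table's domain. Each $u(y)$ is $\Im_b$-measurable.

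Let $Y$ be the number of sales in $(b,s]$. If no re-estimation falls strictly between $b$ and $b+L$, then $q_s=\lambda u(Y)$. Put $\delta^2=16\bar J/(pL)$ and $Z^2=8L\bar J/p$, and define
$$\mathcal E=\{|\lambda u(Y)-\rho|\le\delta,\ \ |Y-\rho(s-b)|\le Z\}.$$
By (9), (6), and Markov's inequality, the events $\{|q_s-\rho|>\delta\}$ and $\{|Y-\rho(s-b)|>Z\}$ each have probability at most $p/4$. Therefore $\mathbf P(\mathcal E)\ge p/2$.

*Step 4: The inventory is noisy.* Let $\tilde Y$ be the number of sales in $(b,s-w]$ plus an independent $\mathrm{Bin}(w,\rho)$ variable. Define $\tilde{\mathcal E}$ as $\mathcal E$, with $\tilde Y$ in place of $Y$. Condition on $\lambda$ and $\Im_{s-w}$. Pinsker's and Jensen's inequalities, together with (7) and (9), give
$$|\mathbf P(\mathcal E)-\mathbf P(\tilde{\mathcal E})|\le\sqrt{\frac{2w\bar J}{\rho(1-\rho)L}}\le\frac p4 .$$
Under the same conditioning, every atom of $\tilde Y$ is at most $M/\sqrt w$. At most $2Z+1\le3Z$ integers $y$ satisfy $|y-\rho(s-b)|\le Z$. Summing over these integers and using (8),
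$$\frac p4\le\mathbf P(\tilde{\mathcal E})\le\frac M{\sqrt w}\sum_y\mathbf P(|\lambda u(y)-\rho|\le\delta)\le MZ\delta\sqrt{\frac\nu w}.\tag{10}$$
Finally, $Z\delta=\sqrt{128}\,\bar J/p$ and $w\ge c_1p^2L/(2\bar J)$. Squaring (10) gives $\bar J^3\ge cp^6L/\nu$. ∎

**Proof of Theorem 2(b).** We first show that
$$1+J\ge c\,(N+1)^{-2}Q^{1/3}.\tag{11}$$
This is trivial if $Q<4$, so assume $Q\ge4$ and take the grid (1).

On every sample path, at least one of the $N+1$ disjoint open intervals $(t_i,t_{i+1})$ contains none of $\tau_1,\dots,\tau_N$. Some fixed interval therefore has this property with probability at least $1/(N+1)$. A similar device is used for adaptive batches by Gao et al. (2019).

For that interval, $t_{i+1}-t_i\ge\epsilon^{-2}Q^{i+1}/2$ and $\max\{\epsilon^{-2},t_i\}\le2\epsilon^{-2}Q^i$. Thus $L/\nu\ge Q/4$, and Lemma 2 gives (11).

For the logarithmic term, put $\eta=\mathbf EC(k)$. With probability at least $1/2$, total sales lie in $[k\rho-2\eta,k\rho]$. This interval has probability at most $M(2\eta+1)/\sqrt k$ under $\mathrm{Bin}(k,\rho)$.

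By (7) with $s=w=k$ and convexity of the divergence, the law of total sales has divergence at most $J/[\rho(1-\rho)]$ from $\mathrm{Bin}(k,\rho)$. Applying the data-processing inequality to the indicator of the interval,
$$\frac J{\rho(1-\rho)}\ge\frac12\log\frac{\sqrt k}{M(2\eta+1)}-\log2\ge\frac14\log k-\eta-M .$$
So $J+\eta\ge c\log k-M$. Together with (11) and (5), this proves the theorem for $k\ge k_0$. Theorem 1(b) is the case $N=0$. ∎

**Proof of Remark 2.** Take $b=0$, $L=k$, and $p=1$ in Lemma 2. Replace $u(y)$ by $u(y,\theta)$, where $\theta$ is the register value. In $\mathcal E$, require $|\lambda u(Y,\theta)-\rho|\le\delta$ for some $\theta$. The sum in (10) gains a factor $S$ and nothing else changes. Hence $\bar J^3\ge c\epsilon^2k/S^2$, and (5) finishes the proof. ∎

### A.5. Proof of Theorem 3(a)

*Step 1: The linear bid price.* Put $L=t_1$ and $\Psi(z)=\max_{\mu\in\mathcal P}\{z'\mu-\sqrt L\|\mu\|^2/2\}$. In the notation of §A.2, $\mu_t=\nabla\Psi(z_{t-1})$, and $\nabla\Psi$ is $L^{-1/2}$-Lipschitz. Using (3),
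$$\sum_{t\le\sigma}\mu_t'w_t\ge\Psi(z_\sigma)-m\sqrt L/2\ge2(L-\sigma)-M\sqrt L .$$
By (2) and $g(\mu_t)\ge g^*$, the expected revenue during $(0,t_1]$ is at least $t_1g^*-M\sqrt{t_1}$. This settles $N=0$.

For $N\ge1$ we may assume $t_N\le k/2$. Otherwise $k$ is bounded by a constant, and the loss is at most $k$.

*Step 2: Comparison with hindsight.* Let $h=k-t_1\ge t_1$. The vector
$$D(0,k)-\tfrac khD(t_1,k)=D(0,t_1)-\tfrac{t_1}hD(t_1,k)$$
has mean zero, and each coordinate has variance at most $t_1$. The function $V$ is positively homogeneous and is 1-Lipschitz in $d$ for the sum norm. Also $\mathbf EV(h\rho,D(t_1,k))\le hg^*$ by Lemma 1. Therefore
$$\mathbf EV_H\le\tfrac kh\,\mathbf EV(h\rho,D(t_1,k))+n\sqrt{t_1}\le\mathbf EV(h\rho,D(t_1,k))+t_1g^*+n\sqrt{t_1}.$$
Put $W_t=V(C(t),D(t,k))$, so that $W_k=0$. Since $C(t_1)\ge h\rho$, Step 1 gives
$$\mathrm{Loss}\le M\sqrt{t_1}+\sum_{t=t_1}^{k-1}\mathbf E\big[W_t-v_{t+1}x_{t+1}-W_{t+1}\big].\tag{12}$$
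By the sensitivity theorem, each bracket is at most $nK$.

*Step 3: Most periods cost nothing.* Fix $t\ge t_1$, and let $r=k-t$ and $d=D(t,k)$. Suppose that
$$r\ge5/\lambda_{\min},\qquad\|\hat\lambda-\lambda\|_\infty\le\gamma,\qquad\|d-r\lambda\|_\infty\le\gamma r.\tag{13}$$
Then $\hat\lambda_j\ge15\lambda_{\min}/16$ for all $j$, and $\|d-r\hat\lambda\|_\infty\le2\gamma r\le\lambda_{\min}r/8$. The LP defining $W_t$ has an optimal solution $y$ with $\|y-\hat x\|_\infty\le2K\gamma r=\lambda_{\min}r/8$.

If no request arrives, the bracket is zero. Suppose product $j$ is requested.

- If $\hat x_j\ge r\hat\lambda_j/2$, then $y_j\ge\frac{11}{32}\lambda_{\min}r\ge1$. Capacity therefore suffices, the request is accepted, and $y-e_j$ is feasible for $W_{t+1}$.
- If $\hat x_j<r\hat\lambda_j/2$, then $d_j-y_j\ge\frac7{32}\lambda_{\min}r\ge1$. The request is rejected, and $y$ is feasible for $W_{t+1}$.

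In both cases the bracket is at most zero.

*Step 4: Counting the other periods.* By Hoeffding's inequality, the expected number of periods in which (13) fails is at most
$$\frac5{\lambda_{\min}}+2n\sum_{r\ge1}e^{-2\gamma^2r}+2n\sum_{i=1}^Nt_{i+1}e^{-2\gamma^2t_i}.$$
The schedule gives $e^{-2\gamma^2t_i}\le\ell_{N-i}^{-2}$ and $t_{i+1}\le M\ell_{N-i}$. The last sum is thus at most $M\sum_{i=0}^{N-1}1/\ell_i$.

Because $N\le\log^*k$, we have $\ell_{i-1}=e^{\ell_i}\ge2\ell_i$ for $1\le i\le N-1$, so $\sum_{i=0}^{N-1}1/\ell_i\le2$. Now (12) gives $\mathrm{Loss}\le M\sqrt{t_1}+M\le M\sqrt{\ell_N}$. ∎

### A.6. Proof of Theorem 3(b)

Call $\lambda=(\frac12,\frac14)$ instance I and $\lambda=(\frac14,\frac14)$ instance II. We bound the sum of the two losses. By conditioning on the seed, we may assume that the control is deterministic.

In instance I, let $\xi_t$ indicate a high-fare request in period $t$. In instance II, let it indicate any request. In both instances the $\xi_t$ are independent fair coins. Let $x_t$ indicate a sale, and say that period $t$ is an *error* if $x_t\ne\xi_t$.

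*Step 1: Errors are costly.* Let $X=\sum_{t\le k}\xi_t$. The difference $V_H-R$ is always nonnegative, and it satisfies the following bounds.

- In instance I with $X>k/2$, it is at least $f_1-f_2$ times the number of accepted low fares.
- In instance I with $X\le k/2$, it is at least $f_1-f_2$ times the number of rejected high fares.
- In instance II with $X\le k/2$, it is at least $f_2$ times the number of rejected requests.

These cases cover every kind of error. Consider any history of length $t\le k/2$ with $|\sum_{u\le t}(\xi_u-\frac12)|\le2\sqrt k$. By the central limit theorem, for $k\ge k_0$ both $\{X>k/2\}$ and $\{X\le k/2\}$ have conditional probability at least an absolute constant. The conditional expected loss is therefore at least $c$ times the number of errors in that history.

*Step 2: A single table makes many errors.* Fix a history $h$ such that, on every continuation, the same table is used for the next $L$ periods. The table and the capacity after $h$ are the same in both instances. In this step, probabilities are conditional on $h$, and time is counted from the end of $h$.

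Let $\sigma$ be the first $t$ with $|\sum_{u\le t}(\xi_u-\frac12)|>\sqrt L$, capped at $L$. Kolmogorov's inequality gives $\mathbf P(\sigma<L)\le1/4$. Let $\tilde x_t=x_t$ for $t\le\sigma$ and $\tilde x_t=\xi_t$ afterward. Put $S_t=\sum_{u\le t}\tilde x_u$ and $\alpha_t=\mathbf P(\tilde x_t\ne\xi_t)$.

For $G\subseteq\mathbb Z$, let $\phi_r(y)=\mathbf P(y+\mathrm{Bin}(r,\frac12)\in G)$. By unimodality, $|\phi_r(y+1)-\phi_r(y)|$ is at most the largest atom of $\mathrm{Bin}(r,\frac12)$, which is at most $(r+1)^{-1/2}$. Since $\xi_u$ is a fair coin independent of the past, telescoping gives
$$\mathbf P(S_t\in G)-\phi_t(0)=\sum_{u\le t}\mathbf E\big[\phi_{t-u}(S_{u-1}+\tilde x_u)-\phi_{t-u}(S_{u-1}+\xi_u)\big].$$
Consequently, in each instance,
$$|\mathbf P(S_t\in G)-\phi_t(0)|\le\sum_{u\le t}\frac{\alpha_u}{\sqrt{t-u+1}}.\tag{14}$$

Fix $t<L$, and let $G$ be the set of sale counts at which the table accepts a low fare in period $t+1$. A low fare arrives with probability $1/4$ in both instances. On $\{\sigma>t\}$, its arrival causes an error in instance I if $S_t\in G$, and in instance II if $S_t\notin G$. Write $\bar\alpha_t=\alpha_t^{\rm I}+\alpha_t^{\rm II}$. By (14),
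$$\bar\alpha_{t+1}\ge\frac14\Big[\mathbf P_{\rm I}(S_t\in G)+\mathbf P_{\rm II}(S_t\notin G)-\frac12\Big]\ge\frac18-\frac14\sum_{u\le t}\frac{\bar\alpha_u}{\sqrt{t-u+1}} .$$
Let $B=\sum_{t\le L}\bar\alpha_t$ be the expected number of errors up to $\sigma$, summed over the two instances. Summing the last inequality over $0\le t<L$ gives $B\ge L/8-B\sqrt L/2$. Hence $B\ge\sqrt L/12$.

Now suppose that $h$ has length $b\le\sqrt k$ and that $b+L\le k/2$. Each of the three outcomes of a period has probability at least $1/4$ in both instances, so $h$ has probability at least $4^{-b}$. Step 1 applies at time $b+\sigma$, because $b/2+\sqrt L+1/2\le2\sqrt k$. Therefore
$$\mathrm{Loss}_{\rm I}+\mathrm{Loss}_{\rm II}\ge c\,4^{-b}\sqrt L.\tag{15}$$

*Step 3: Finding the history.* If $\ell_N<32$, apply (15) with $b=0$ and $L=1$. Otherwise $\ell_{i-1}=e^{\ell_i}$ for $1\le i\le N$, and we put
$$L_i=\lfloor\ell_{N-i}/16\rfloor\ge\ell_{N-i}/32,\qquad 0\le i\le N.$$

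Start from the empty history and $i=0$. Given the current history of length $b$, check whether some continuation has a re-estimation strictly between $b$ and $b+L_i$. If so, extend the history along that continuation up to the re-estimation, and increase $i$ by one. If not, stop.

Each extension uses a new re-estimation, so the procedure stops at some $i\le N$. The final history satisfies the hypothesis of Step 2 with $L=L_i$.

If $i=0$, then $b=0$ and $\sqrt{L_0}\ge\sqrt{\ell_N}/6$. If $i\ge1$, then
$$b\le L_0+\dots+L_{i-1}\le\ell_{N-i+1}/8=(\log\ell_{N-i})/8,$$
so $4^{-b}\ge\ell_{N-i}^{-1/4}$. Since $\ell_{N-i}\ge e^{\ell_N}\ge\ell_N^2$, we again obtain
$$4^{-b}\sqrt{L_i}\ge\ell_{N-i}^{1/4}/6\ge\sqrt{\ell_N}/6 .$$
In both cases $b\le(\log k)/8$ and $L_i\le k/16$, so (15) applies. This completes the proof. ∎
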